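\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dk}{d_{\mathrm{Kol}}}
\newcommand{\Gauss}{\mathcal{N}(0,1)}
\newcommand{\Strip}{\mathcal{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Limit theorems for two-charge models]{A Short Proof of Limit Theorems for the Number of Unit Charges in Two Solvable Two-charge Models}
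\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dal Borgo, Hovhannisyan and Rouault studied the number of unit charges in two log-gases with charges $1$ and $2$ and total charge $2n$. One lives on the line in a harmonic potential, with fugacity $\sqrt{2n\gamma}$ or $1$, and the other on the circle, with fugacity $n\rho$. For fixed $\gamma,\rho>0$ they obtained large deviation principles and mod-Gaussian convergence as $n\to\infty$.

Starting from the known partition functions, we derive these theorems from one elementary inequality for each model, valid for every $n$ and every complex fugacity with positive real part. On the line it comes from completing a square in the Hermite equation, and it replaces both the Laplace method and Perron's formula. We also prove the accompanying moderate deviation, central limit, Berry--Esseen and local limit theorems, and we obtain each cumulant up to a bounded error. Four statements of the 2017 preprint are corrected along the way.
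\end{abstract}

\maketitle

\noindent 2020 Mathematics Subject Classification: 60F05, 60F10, 33C45, 60G55.

\section{Introduction}

\subsection{Two-charge ensembles}
Fix an even total charge $N=2n$. For $L+2M=N$, place $L$ particles of charge $q_i=1$ and $M$ particles of charge $q_i=2$ on the real line or on the unit circle, in a potential $V$. Their partition function is
\[
Z_{L,M}=\frac{1}{L!\,M!}\int\prod_{i<j}|x_i-x_j|^{q_iq_j}\prod_{i=1}^{L+M}e^{-q_iV(x_i)}\,dx_i .
\]
Given a \emph{fugacity} $X>0$, the pair $(L,M)$ is drawn with probability $X^LZ_{L,M}/Z_N(X)$, where $Z_N(X)=\sum_{L+2M=N}X^LZ_{L,M}$. Thus
\begin{equation}\label{mgf}
\E\bigl[e^{zL}\bigr]=\frac{Z_N(Xe^z)}{Z_N(X)} .
\end{equation}

Dal Borgo, Hovhannisyan and Rouault \cite{DHR} proved a large deviation principle (LDP) and mod-Gaussian convergence for $L$ in the three regimes described below, and deduced several refinements of the central limit theorem. We give one short proof for all three regimes. It rests on the fact that, in the half-plane $\Re w>0$, the logarithmic derivative $Z_N'(w)/Z_N(w)$ differs from an explicit function by at most an absolute constant times $1/\Re w$.

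Besides the formulas for $Z_N$, which are also the starting point of \cite{DHR}, we use the differential equation and the real zeros of the Hermite polynomials, the G\"artner--Ellis theorem, and the classical Berry--Esseen theorem. The last of these is needed only for the corollaries. No asymptotic formula for special functions and no theorem on mod-Gaussian convergence is used.

Numbered references to \cite{DHR} are to the arXiv version of July 2017. Four statements of that version need a correction, as explained in Remarks \ref{rem:llt}, \ref{rem:kappa}, \ref{rem:speed} and \ref{rem:ends}; we have not checked them against the journal version.

The two models are presented in Subsections \ref{intro:line} and \ref{intro:circle}. Subsection \ref{intro:mod} shows how an estimate of the logarithmic derivative yields limit theorems. That estimate is proved and applied in Section \ref{sec:line} for the line and in Section \ref{sec:circle} for the circle.

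\subsubsection{The ensemble on the real line}\label{intro:line}
Here $V(x)=x^2/2$, and the number of unit charges is called $U_n$. Rider, Sinclair and Xu \cite[Theorem 2.1]{RSX} showed that, up to factors depending only on $n$,
\begin{equation}\label{Zline}
Z_N(w)\ \propto\ L_n^{(-1/2)}(-w^2)\ \propto\ H_{2n}(iw),
\end{equation}
where the passage from the Laguerre to the Hermite polynomial is \cite[(5.6.1)]{Sz}. The regimes considered are $X=\sqrt{2n\gamma}$, with $\gamma>0$ fixed, and $X=1$.

In \cite{DHR} the first regime is treated by the Laplace method for an integral representation of $H_{2n}$. The asymptotics are then differentiated three times, a step left to the reader, and inserted in a criterion from \cite{FMN}. The second regime is treated by Perron's formula for Laguerre polynomials, which is also used in \cite{RSX}.

Other approaches cover parts of these results. By \eqref{Zline}, $U_n$ is distributed as the number of monomers in a monomer-dimer model on the complete graph. Central limit theorems for that model are proved in \cite{Go,ACFM}, and a Berry--Esseen bound in \cite{Ch}. For generating functions without zeros in a sector, Heerten, Sambale and Th\"ale \cite{HST} derive mod-Gaussian convergence from cumulant bounds; the behavior of the first cumulants has to be found separately. Jalowy, Kabluchko and Marynych \cite{JKM} relate the zeros of real-rooted polynomials to the exponential growth of their coefficients, which here is accessible by Stirling's formula. Information on that scale gives only the leading order of the cumulants, whereas the theorem for $X=1$ requires $\E[U_n]=2\sqrt n+o(n^{1/6})$.

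Lemma \ref{lem:line} handles both regimes, with a bounded error. Its ingredients are classical. The Riccati equation for $H_N'/H_N$ is a familiar route to the semicircle law for Hermite zeros; see \cite[Section 3.1]{EKR}, and \cite{KM} for a related argument. Bounding the derivative of a Stieltjes transform by its imaginary part, and separating the roots of a quadratic equation by a sign condition, are standard in random matrix theory; see \cite{BK}. The differential equation also appears in \cite[Section 4.2]{RSX}, where it expresses the variance through the mean. Our point is that these ingredients suffice to replace all the asymptotic analysis.

\subsubsection{The ensemble on the circle}\label{intro:circle}
Here $V=0$, and the number of unit charges is called $V_n$. The model goes back to Forrester; see \cite[Section 6.7]{Fo}. By \cite[Theorem 1.1]{SS},
\begin{equation}\label{Zcircle}
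Z_N(w)\ \propto\ \prod_{k=1}^n\Bigl(w^2+\bigl(k-\tfrac12\bigr)^2\Bigr).
\end{equation}
The regime considered is $X=n\rho$, with $\rho>0$ fixed. Shum and Sinclair \cite{SS} proved a central limit theorem for it. As in \cite{SS,DHR}, we compare a sum with an integral. We do so once, for complex $w$, in the spirit of the treatment of Bernoulli sums by Fenzl and Lambert \cite{FL}.

\subsection{A criterion for mod-Gaussian convergence}\label{intro:mod}
The following notion comes from \cite{JKN,FMN}.

\begin{definition}
Real random variables $Y_n$ converge mod-Gaussian on $\C$, with parameters $t_n\to\infty$ and limiting function $\psi$, if
\[
\E\bigl[e^{zY_n}\bigr]e^{-t_nz^2/2}\longrightarrow\psi(z)
\]
locally uniformly on $\C$, and $\psi$ has no real zero.
\end{definition}

Let $\Strip=\{z\in\C:|\Im z|<\pi/2\}$. Consider bounded real random variables $W_n$ such that $\E[e^{zW_n}]$ has no zero in $\Strip$, and let $\Lambda_n(z)$ be its holomorphic logarithm with $\Lambda_n(0)=0$. The condition to be checked in each regime is
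\begin{equation}\label{H}
\Lambda_n'(z)=s_n\Lambda'(z)+O(1)\quad\text{locally uniformly on }\Strip, \tag{H}
\end{equation}
where $s_n\to\infty$ and $\Lambda$ is holomorphic on $\Strip$, with $\Lambda(0)=0$ and $\Lambda''(0)>0$. We write
\[
\mu=\Lambda'(0),\quad \sigma^2=\Lambda''(0),\quad \kappa=\Lambda'''(0),\quad
\Lambda^*(x)=\sup_{z\in\R}\bigl(xz-\Lambda(z)\bigr).
\]
The two theorems of this subsection follow by standard arguments; compare \cite{Hw} and \cite[Chapters 2 and 4]{FMN}. We give the proofs so that the paper is self-contained.

\begin{theorem}\label{thm:criterion}
Assume \eqref{H}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W_n/s_n$ satisfies the LDP in $\R$ at speed $s_n$, with good rate function $\Lambda^*$.
\item For each fixed $r\ge1$, the $r$th cumulant of $W_n$ is $s_n\Lambda^{(r)}(0)+O(1)$.
\item Fix $c>0$ and put $\ell_n=(s_n/c)^{1/3}$. Let $m_n=s_n\mu+O(1)$ and $v_n=s_n\sigma^2+O(1)$ be real sequences, for instance the mean and the variance of $W_n$. Then $Y_n=(W_n-m_n)/\ell_n$ converges mod-Gaussian on $\C$, with $t_n=v_n/\ell_n^2$ and $\psi(z)=e^{c\kappa z^3/6}$.
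\end{enumerate}
\end{theorem}

\begin{proof}
Integration of \eqref{H} from $0$, and Cauchy's estimates, give
\begin{equation}\label{Hr}
\Lambda_n(z)=s_n\Lambda(z)+O(|z|),\qquad
\Lambda_n^{(r)}(z)=s_n\Lambda^{(r)}(z)+O(1)\quad(r\ge1),
\end{equation}
locally uniformly on $\Strip$. So $\Lambda_n/s_n$ converges on all of $\R$ to a finite differentiable function. Under this hypothesis the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} asserts (i). Taking $z=0$ gives (ii). By Taylor's formula for $\Lambda$,
\begin{equation}\label{taylor}
\Lambda_n(z)=m_nz+\frac{v_nz^2}{2}+\frac{s_n\kappa z^3}{6}+O\bigl(|z|+s_n|z|^4\bigr),\qquad |z|\le1 .
\end{equation}
Replace $z$ by $z/\ell_n$. For $z$ in a compact subset of $\C$ the error becomes $O(1/\ell_n)$, which proves (iii).
\end{proof}

To identify $\Lambda^*$ we use an elementary property of the Legendre transform. Suppose that $\Lambda'$ is an increasing bijection from $\R$ onto an open interval $J$. Then
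\begin{equation}\label{legendre}
(\Lambda^*)'=(\Lambda')^{-1}\ \text{ on }J,\qquad \Lambda^*(\mu)=0,\qquad \Lambda^*=+\infty\ \text{ outside }\overline J .
\end{equation}
At a finite endpoint of $J$, the function $\Lambda^*$ equals its limit from inside $J$, since it is convex and lower semicontinuous.

In the next statement $\dk$ is the Kolmogorov distance.

\begin{theorem}\label{thm:conseq}
In the setting of Theorem \ref{thm:criterion}\textup{(iii)}, suppose that each $W_n$ is distributed as a finite sum of independent variables, each with values in an interval of length $2$. Then the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Speed of convergence.)} We have $\dk(Y_n/\sqrt{t_n},\Gauss)=O(t_n^{-3/2})$. If $m_n$ and $v_n$ are the mean and the variance of $W_n$, this distance is at most $12/\sqrt{v_n}$.
\item \textup{(Local limit theorem.)} For fixed $x\in\R$, $a<b$ and $0<\delta<3/2$,
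\[
t_n^{\delta}\;\P\Bigl[\frac{Y_n}{\sqrt{t_n}}-x\in t_n^{-\delta}(a,b)\Bigr]\longrightarrow\frac{b-a}{\sqrt{2\pi}}\,e^{-x^2/2}.
\]
\item \textup{(Precise deviations.)} For fixed $x>0$,
\[
\P[\pm Y_n\ge t_nx]\sim\frac{e^{-t_nx^2/2}}{x\sqrt{2\pi t_n}}\,\psi(\pm x).
\]
\item \textup{(Extended central limit theorem.)} If $y=y_n=o(\sqrt{t_n})$, then
\[
\P\bigl[Y_n\ge y\sqrt{t_n}\bigr]\sim\P[\Gauss\ge y].
\]
If moreover $y\to+\infty$, both sides are equivalent to $e^{-y^2/2}/(y\sqrt{2\pi})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For independent centered variables $\xi_k$ of total variance $v$, the Berry--Esseen theorem \cite[XVI.5, Theorem 2]{Fe} states that
\[
\dk\Bigl(v^{-1/2}\sum_k\xi_k,\ \Gauss\Bigr)\le 6v^{-3/2}\sum_k\E|\xi_k|^3 .
\]
If $|\xi_k|\le2$, the right side is at most $12/\sqrt v$. Changing the centering and the variance by $O(1)$ changes the Gaussian distribution function uniformly by $O(v^{-1/2})$. Since $v_n$, $s_n$ and $t_n^3$ have the same order, (i) follows. By (i), the probability in (ii) is within $O(t_n^{-3/2})=o(t_n^{-\delta})$ of its Gaussian counterpart, which proves (ii).

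For the rest we use Cram\'er's change of measure; see \cite[XVI.7]{Fe}. Let $y\to+\infty$ with $y=O(\sqrt{t_n})$, and put
\[
\eta=y/\sqrt{v_n}=O(s_n^{-1/3}),\qquad q=m_n+v_n\eta ,
\]
so that $Y_n\ge y\sqrt{t_n}$ means $W_n\ge q$. As $\sigma^2>0$, for large $n$ there is $h=\eta+O(\eta^2)>0$ with $\Lambda'(h)=\mu+\sigma^2\eta$. Under $d\Q=e^{hW_n-\Lambda_n(h)}d\P$ the summands of $W_n$ remain independent. By \eqref{Hr}, $W_n$ then has mean $\Lambda_n'(h)=q+O(1)$ and variance $\tau^2=\Lambda_n''(h)\sim v_n$. So, as above, the law of $T=(W_n-q)/\tau$ under $\Q$ is within $O(s_n^{-1/2})$ of $\Gauss$ in Kolmogorov distance.

The function $t\mapsto e^{-h\tau t}\mathbf 1_{t\ge0}$ is an average of indicators of intervals. Hence
\[
e^{hq-\Lambda_n(h)}\,\P[W_n\ge q]
=\E_{\Q}\bigl[e^{-h\tau T}\mathbf 1_{T\ge0}\bigr]
=\int_0^\infty e^{-h\tau t-t^2/2}\frac{dt}{\sqrt{2\pi}}+O(s_n^{-1/2}).
\]
This is equivalent to $1/(y\sqrt{2\pi})$, because $h\tau\sim y\to\infty$ and $y=o(\sqrt{s_n})$. Next, \eqref{taylor} and $s_n\eta^4\to0$ give
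\[
\Lambda_n(h)-hq=-\frac{y^2}{2}+\frac{v_n(h-\eta)^2}{2}+\frac{s_n\kappa h^3}{6}+o(1)
=-\frac{y^2}{2}+\frac{s_n\kappa\eta^3}{6}+o(1).
\]
Since $s_n\eta^3=c\,(y/\sqrt{t_n})^3$, we conclude that
\[
\P\bigl[Y_n\ge y\sqrt{t_n}\bigr]\sim\frac{e^{-y^2/2}}{y\sqrt{2\pi}}\;\psi\Bigl(\frac{y}{\sqrt{t_n}}\Bigr).
\]
Taking $y=x\sqrt{t_n}$, for $W_n$ and for $-W_n$, proves (iii). The same formula proves (iv) when $y\to+\infty$. When $y$ is bounded above, (iv) follows from (i), and the general case follows by passing to subsequences.
\end{proof}

Both ensembles fit this setting. The zeros of $H_{2n}$ are real and simple \cite[Theorem 3.3.1]{Sz}, and $H_{2n}$ is even. So in both \eqref{Zline} and \eqref{Zcircle} we have $Z_N(w)\propto\prod_{k=1}^n(w^2+\theta_k^2)$ with $\theta_k>0$. By \eqref{mgf}, $L$ is distributed as twice a sum of $n$ independent Bernoulli variables, with parameters $X^2/(X^2+\theta_k^2)$. This is Harper's device \cite{Ha}, used also in \cite{DHR}. It shows in particular that $\Var(L)\le n$.

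Put $\theta_{n+k}=-\theta_k$ and
\begin{equation}\label{un}
u_n(w)=\frac{Z_N'(w)}{Z_N(w)}=\sum_{k=1}^{2n}\frac{1}{w-i\theta_k}.
\end{equation}
For $z\in\Strip$ the point $w=Xe^z$ has positive real part. Thus \eqref{mgf} has no zero in $\Strip$, and for $W_n=L$ we have
\begin{equation}\label{link}
\Lambda_n'(z)=w\,u_n(w),\qquad \frac{|w|}{\Re w}=\frac{1}{\cos(\Im z)} .
\end{equation}
To verify \eqref{H}, it therefore suffices to know $u_n(w)$ up to $O(1/\Re w)$.

\section{Limit theorems for the ensemble on the line}\label{sec:line}

Both regimes follow from the next inequality. Square roots are principal.

\begin{lemma}\label{lem:line}
For the ensemble on the line, for all $n\ge1$ and $\Re w>0$,
\[
\Bigl|u_n(w)-\bigl(\sqrt{w^2+4n}-w\bigr)\Bigr|\le\frac{1}{\Re w}.
\]
\end{lemma}

\begin{proof}
Since $w^2+4n\notin(-\infty,0]$, the root $R=\sqrt{w^2+4n}$ is holomorphic in $w$ and $\Re R>0$. The Hermite equation $H_{2n}''-2xH_{2n}'+4nH_{2n}=0$ \cite[(5.5.2)]{Sz} and \eqref{Zline} give $Z_N''+2wZ_N'=4nZ_N$. That is, $u_n'+u_n^2+2wu_n=4n$, or
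\begin{equation}\label{square}
(u_n+w-R)(u_n+w+R)=-u_n' .
\end{equation}
By \eqref{un},
\[
|u_n'|\le\sum_{k=1}^{2n}\frac{1}{|w-i\theta_k|^2}=\frac{\Re u_n}{\Re w}<\frac{|u_n+w+R|}{\Re w}.
\]
Now divide \eqref{square} by $u_n+w+R$.
\end{proof}

By \eqref{link}, for every $n\ge1$, $X>0$ and $z\in\Strip$ we obtain
\begin{equation}\label{master}
\Bigl|\Lambda_n'(z)-w\bigl(\sqrt{w^2+4n}-w\bigr)\Bigr|\le\frac{1}{\cos(\Im z)},\qquad w=Xe^z .
\end{equation}

\subsection{Fugacity growing with $n$}
Fix $\gamma>0$ and let $X=\sqrt{2n\gamma}$. The main term in \eqref{master} is exactly $2n\lambda(z)$, where
\[
\lambda(z)=\sqrt\gamma\,e^z\Bigl(\sqrt{\gamma e^{2z}+2}-\sqrt\gamma\,e^z\Bigr).
\]
For real $z$ we have $\lambda>0$ and $\lambda^2=2\gamma e^{2z}(1-\lambda)$. Hence $\lambda<1$ and
\begin{equation}\label{inverse}
z=\log\lambda-\tfrac12\log(1-\lambda)-\tfrac12\log(2\gamma),\qquad
\lambda'=\frac{2\lambda(1-\lambda)}{2-\lambda}>0 .
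\end{equation}
So $\lambda$ is an increasing bijection from $\R$ onto $(0,1)$, and \eqref{H} holds with
\[
s_n=2n,\qquad \Lambda'=\lambda,\qquad \mu=\sqrt{\gamma^2+2\gamma}-\gamma .
\]

\begin{theorem}[LDP; {\cite[Theorem 2.1]{DHR}}]
For $X=\sqrt{2n\gamma}$, the sequence $U_n/(2n)$ satisfies the LDP at speed $2n$. The good rate function is infinite outside $[0,1]$, and on $[0,1]$, with $0\log0=0$, it is
\[
\Lambda^*(x)=x\log x+\frac{1-x}{2}\log(1-x)-\frac{1+\log(2\gamma)}{2}\,x+\frac{\mu-\log(1-\mu)}{2}.
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:criterion}(i) and \eqref{legendre}. By \eqref{inverse}, the displayed function vanishes at $\mu$, and its derivative is the inverse function of $\lambda$.
\end{proof}

\begin{proposition}
For $X=\sqrt{2n\gamma}$, the first three cumulants of $U_n$ are $2n\mu$, $2n\sigma^2(\gamma)$ and $2n\kappa(\gamma)$, each up to $O(1)$, where
\[
\sigma^2(\gamma)=\frac{2\mu(1-\mu)}{2-\mu},\qquad
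\kappa(\gamma)=\frac{4\mu(1-\mu)(\mu^2-4\mu+2)}{(2-\mu)^3}.
\]
\end{proposition}

\begin{proof}
By \eqref{inverse}, $\lambda''=2\lambda'(\lambda^2-4\lambda+2)/(2-\lambda)^2$. Evaluate $\lambda$, $\lambda'$ and $\lambda''$ at $0$ and use Theorem \ref{thm:criterion}(ii).
\end{proof}

\begin{remark}\label{rem:kappa}
In terms of $t_0=1/\mu$,
\[
\kappa(\gamma)=\frac{4(t_0-1)(2t_0^2-4t_0+1)}{t_0(2t_0-1)^3}.
\]
This is the value computed in the proof of \cite[Proposition 2.2]{DHR}. The statement of that proposition misprints the quadratic factor.
\end{remark}

\begin{theorem}[Mod-Gaussian convergence; {\cite[Theorem 2.3]{DHR}}]\label{thm:modline}
For $X=\sqrt{2n\gamma}$, the sequence $Y_n=(U_n-\E[U_n])/n^{1/3}$ converges mod-Gaussian on $\C$, with $t_n=\Var(U_n)/n^{2/3}$ and $\psi(z)=e^{\kappa(\gamma)z^3/3}$.
\end{theorem}

\begin{proof}
Take $c=2$ in Theorem \ref{thm:criterion}(iii).
\end{proof}

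The same proof allows the centering $2n\mu$ and the parameters $2\sigma^2(\gamma)n^{1/3}$. The latter possibility is suggested, but not verified, in \cite[Remark 2.4]{DHR}.

\begin{corollary}\label{cor:line}
With $Y_n$, $t_n$ and $\psi$ as in Theorem \ref{thm:modline}, all four conclusions of Theorem \ref{thm:conseq} hold, and $\dk(Y_n/\sqrt{t_n},\Gauss)\le12\,t_n^{-3/2}$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:conseq} applies by the Bernoulli representation. Since $v_n=\Var(U_n)\le n$, we have $v_n^{-1/2}\le nv_n^{-3/2}=t_n^{-3/2}$.
\end{proof}

The constant $12$ is smaller than the one supplied by \cite[Corollary 2.5]{DHR}, which is at least $16(2+e)/\sqrt\pi>42$.

\subsection{Fugacity $X=1$}
Now $w=e^z$, and the main term in \eqref{master} is
\[
2\sqrt n\,w-w^2+\frac{w^3}{\sqrt{w^2+4n}+2\sqrt n}.
\]
The denominator has real part at least $2\sqrt n$. So \eqref{H} holds with $s_n=2\sqrt n$ and $\Lambda(z)=e^z-1$. In particular, each cumulant of $U_n$ is $2\sqrt n+O(1)$.

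\begin{theorem}[LDP; {\cite[Theorem 2.6]{DHR}}]
For $X=1$, the sequence $U_n/(2\sqrt n)$ satisfies the LDP at speed $2\sqrt n$. The good rate function is $x\log x-x+1$ for $x\ge0$ and is infinite for $x<0$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:criterion}(i) and \eqref{legendre}, with $(\Lambda')^{-1}=\log$ and $\mu=1$.
\end{proof}

\begin{remark}\label{rem:speed}
The speed is printed as $\sqrt n$ in \cite[Theorem 2.6]{DHR}. For this rate function it is $2\sqrt n$, as in the proof given there.
\end{remark}

\begin{theorem}[Mod-Gaussian convergence; {\cite[Theorem 2.8]{DHR}}]\label{thm:modone}
For $X=1$, the sequence $Y_n=(U_n-2\sqrt n)/n^{1/6}$ converges mod-Gaussian on $\C$, with $t_n=2n^{1/6}$ and $\psi(z)=e^{z^3/3}$.
\end{theorem}

\begin{proof}
Take $c=2$ and $m_n=v_n=2\sqrt n$ in Theorem \ref{thm:criterion}(iii).
\end{proof}

The Bernoulli representation again allows us to apply Theorem \ref{thm:conseq}. Parts (iii) and (iv) give \cite[Corollary 2.9]{DHR}.

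\begin{corollary}
With $Y_n$, $t_n$ and $\psi$ as in Theorem \ref{thm:modone}, all four conclusions of Theorem \ref{thm:conseq} hold.
\end{corollary}

\begin{remark}
The finer expansion that \cite{DHR} takes from Perron's formula was not needed, but it also follows from \eqref{square}. Locally uniformly for $\Re w>0$, Lemma \ref{lem:line} gives $u_n=2\sqrt n+O(1)$. Hence $u_n+w+R=4\sqrt n+O(1)$, and $u_n'=O(1)$ by Cauchy's estimate. Then \eqref{square} gives $u_n=2\sqrt n-w+O(n^{-1/2})$. Integrating, we find for $X=1$ that
\[
\Lambda_n(z)=2\sqrt n\,(e^z-1)+\tfrac12(1-e^{2z})+O(n^{-1/2})
\]
locally uniformly on $\Strip$.
\end{remark}

\section{Limit theorems for the ensemble on the circle}\label{sec:circle}

We use the principal branch of $\arctan$, which is holomorphic in the right half-plane.

\begin{lemma}\label{lem:circle}
For the ensemble on the circle, for all $n\ge1$ and $\Re w>0$,
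\[
\Bigl|u_n(w)-2\arctan\frac nw\Bigr|\le\frac{\pi}{\Re w}.
\]
\end{lemma}

\begin{proof}
Let $f(\theta)=1/(w-i\theta)$, so that $\int_{-n}^nf=2\arctan(n/w)$. Cut $[-n,n]$ into $2n$ unit intervals. By \eqref{Zcircle} and \eqref{un}, $u_n(w)$ is the sum of the values of $f$ at their midpoints. On each interval $I$ the midpoint value differs from $\int_If$ by at most $\int_I|f'|$. The total error is thus at most $\int_\R|w-i\theta|^{-2}d\theta=\pi/\Re w$.
\end{proof}

Fix $\rho>0$, let $X=n\rho$, and write $r=\rho e^z$. By Lemma \ref{lem:circle} and \eqref{link}, condition \eqref{H} holds with $s_n=n$ and
\begin{equation}\label{circ}
\Lambda'(z)=2r\arctan\frac1r=\int_0^1\frac{2r^2\,dt}{r^2+t^2},\qquad
\Lambda''(z)=\int_0^1\frac{4r^2t^2\,dt}{(r^2+t^2)^2}.
\end{equation}
Indeed $\Lambda''>0$ on $\R$. Moreover, $\Lambda'$ maps $\R$ onto $(0,2)$, and $\mu=2\rho\arctan(1/\rho)$.

\begin{theorem}[LDP; {\cite[Theorem 3.1]{DHR}}]
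For $X=n\rho$, the sequence $V_n/n$ satisfies the LDP at speed $n$. The good rate function $\Lambda^*$ is the Legendre transform of
\[
\Lambda(z)=2\rho e^z\arctan\frac{1}{\rho e^z}-\mu+\log\frac{1+\rho^2e^{2z}}{1+\rho^2}.
\]
It is infinite outside $[0,2]$, is strictly convex on $[0,2]$, and vanishes only at $\mu$. Its derivative tends to $-\infty$ at $0$ and to $+\infty$ at $2$, and
\[
\Lambda^*(0)=\mu+\log(1+\rho^2),\qquad \Lambda^*(2)=\mu-2+\log(1+\rho^{-2}).
\]
\end{theorem}

\begin{proof}
The displayed $\Lambda$ vanishes at $0$ and has the derivative in \eqref{circ}. Theorem \ref{thm:criterion}(i) and \eqref{legendre} give everything except the endpoint values. Since $0<\Lambda'<2$, these are $\lim_{z\to-\infty}(-\Lambda(z))$ and $\lim_{z\to+\infty}(2z-\Lambda(z))$, which are read off from the formula.
\end{proof}

\begin{remark}\label{rem:ends}
In \cite[Theorem 3.1]{DHR}, $\Lambda^*(0)$ has the opposite sign and $\Lambda^*$ is said to diverge at $2$. Neither can hold: a rate function is nonnegative, and the Bernoulli representation gives $\P[V_n=2n]\ge(1+\rho^{-2})^{-n}$.
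\end{remark}

\begin{proposition}
For $X=n\rho$, the first three cumulants of $V_n$ are $n\mu$, $n\sigma^2(\rho)$ and $n\kappa(\rho)$, each up to $O(1)$, where
\[
\sigma^2(\rho)=\mu-\frac{2\rho^2}{1+\rho^2},\qquad
\kappa(\rho)=\mu-\frac{2\rho^2(3+\rho^2)}{(1+\rho^2)^2}.
\]
\end{proposition}

\begin{proof}
Differentiation gives $\Lambda''=\Lambda'-2r^2/(1+r^2)$ and $\Lambda'''=\Lambda''-4r^2/(1+r^2)^2$. Set $z=0$ and use Theorem \ref{thm:criterion}(ii).
\end{proof}

\begin{theorem}[Mod-Gaussian convergence; {\cite[Theorem 3.3]{DHR}}]\label{thm:modcircle}
For $X=n\rho$, the sequence $Y_n=(V_n-\E[V_n])/n^{1/3}$ converges mod-Gaussian on $\C$, with $t_n=\Var(V_n)/n^{2/3}$ and $\psi(z)=e^{\kappa(\rho)z^3/6}$.
\end{theorem}

\begin{proof}
Take $c=1$ in Theorem \ref{thm:criterion}(iii).
\end{proof}

\begin{corollary}
With $Y_n$, $t_n$ and $\psi$ as in Theorem \ref{thm:modcircle}, all four conclusions of Theorem \ref{thm:conseq} hold, and $\dk(Y_n/\sqrt{t_n},\Gauss)\le12\,t_n^{-3/2}$.
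\end{corollary}

\begin{proof}
As for Corollary \ref{cor:line}, use the Bernoulli representation and $\Var(V_n)\le n$.
\end{proof}

\end{document}
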